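# On the Relative Error of the Random Binning and Random Fourier Maps of a Polya Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel that satisfies Polya's criterion has two unbiased random feature maps, random Fourier and random binning. Chen, Cheng, and Liu (2016) proved that at equal sample size, binning has the smaller mean squared error in every entry of the kernel matrix $K$. Ridge regression, however, depends on the error relative to $K+\lambda I$. We ask whether binning can be the worse map in this sense, for the same kernel and the same data, and by how much.

For tensor-product kernels on $\mathbb R^d$ and data of effective dimension at least six, we show that the mean squared relative error of binning is at most $\kappa^d$ times that of Fourier, where $\kappa=(3+2\sqrt2)\,\Gamma(1/4)^4/(2\pi^3)=16.24\ldots$ For every $d\ge2$ this constant is the best possible, even for the Laplace kernel. For the Laplace kernel on the line, binning never loses. For spectral approximation with high probability, no constant suffices: there are $n$ points in the plane on which $n^{2/3+o(1)}$ frequencies succeed, while binning needs at least $n^{5/6-o(1)}$ grids.

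## 1 Introduction

A *Polya kernel* is a function
$$k(r)=\int_0^\infty\max\Big\{0,\,1-\frac{|r|}{w}\Big\}\,dF(w),\tag{1}$$
where $F$ is a cumulative distribution function on $(0,\infty)$. It acts on $\mathbb R^d$ as a product over the coordinates. The best known example is the Laplace kernel $\exp(-\|x-x'\|_1/\sigma)$. Rahimi and Recht [7] introduced two ways of sampling such a kernel. The random Fourier map (RF) draws a frequency from the distribution in Bochner's theorem. The random binning map (RB) draws a grid with spacing $w\sim F$ and records the bin of each point. Averaging $D$ independent samples of either map gives an unbiased estimate $\overline K$ of the $n\times n$ kernel matrix $K$.

Chen, Cheng, and Liu [2] connected the binning map to Polya's criterion and computed
$$E\|\overline K_{\rm RB}-K\|_F^2=\frac1D\Big(\sum_{i,j}K_{ij}-\|K\|_F^2\Big),\qquad E\|\overline K_{\rm RF}-K\|_F^2=\frac1D\big(n^2-\|K\|_F^2\big).\tag{2}$$
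Binning therefore wins for every Polya kernel and every data set. In their experiments a smaller Frobenius error went with better predictions, but they declined to draw a general conclusion.

Ridge regression inverts $K+\lambda I$, so an error matters most in the directions where this matrix is small. The relevant object is the *relative error*
$$\Delta=(K+\lambda I)^{-1/2}(\overline K-K)(K+\lambda I)^{-1/2},\qquad\lambda>0.\tag{3}$$
The condition $\|\Delta\|_2\le\epsilon$ is called *spectral approximation*. Avron et al. [1] derive risk bounds and preconditioners from it. To second order, $\|\Delta\|_F^2$ is proportional to the Kullback–Leibler divergence between the exact and the approximate Gaussian models. We ask whether the preference for binning survives the passage from (2) to (3).

It does not, and the worst loss in mean square can be computed exactly. Put
$$\kappa=\frac{(3+2\sqrt2)\,\Gamma(1/4)^4}{2\pi^3}=16.240\ldots,\qquad s_\lambda=\operatorname{tr}\big[K(K+\lambda I)^{-1}\big].$$
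In Section 3 we prove that
$$\sup\ \frac{E\|\Delta_{\rm RB}\|_F^2}{E\|\Delta_{\rm RF}\|_F^2}=\kappa^d,\qquad d\ge2,\tag{4}$$
where the supremum is over all data sets in $\mathbb R^d$ and all $\lambda>0$ with effective dimension $s_\lambda\ge6$. The upper bound holds for every Polya kernel. Equality holds for each kernel in a class that contains all those given in closed form in [2]. In Section 4 we turn to spectral approximation with high probability. There binning can lose by a power of $n$, already in the plane.

The two maps have been analyzed in several other works. Sutherland and Schneider [9] compare the variances of two versions of the Fourier map. Wu et al. [11] give a convergence bound for binning that improves with the number of occupied bins. Up to logarithms, $n/(\lambda\epsilon^2)$ samples suffice for spectral approximation, by [1] for Fourier and by Kapralov et al. [6] for binning. Both papers also give lower bounds, each for its own map on its own worst data set. Zhang et al. [12] observe experimentally that relative error explains prediction quality better than absolute error does. To our knowledge, the relative errors of the two maps have not been compared on an arbitrary common data set.

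Section 5 discusses the scope of the results, and Section 6 concludes.

## 2 Random Feature Maps

The data are $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed. We write $(x)_j$ for the $j$th coordinate of $x$, $|\cdot|$ for the Euclidean norm, and $S(t)=\sin^2(\pi t)/(\pi t)^2$.

Both maps start from independent widths $w_1,\dots,w_d\sim F$.

1. *Random binning.* In coordinate $j$, lay a grid of spacing $w_j$ with an independent uniform offset. The $(i,i')$ entry of $\widetilde K_{\rm RB}$ is $1$ if $x_i$ and $x_{i'}$ share a bin, and $0$ otherwise.
2. *Random Fourier.* Draw the coordinates of $t$ independently, the $j$th with density $w_jS(w_j\,\cdot)$. Put $z(t)_i=e^{2\pi\mathrm i\,t\cdot x_i}$ and $\widetilde K_{\rm RF}=z(t)z(t)^*$.

The function $S$ is the Fourier transform of the triangular function. Hence the two matrices have the same conditional mean given $w$, both have mean $K$, and the marginal law of $t$ is Bochner's distribution. The matrix $\overline K$ is the average of $D$ independent copies of $\widetilde K$.

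### 2.1 Absolute Error

Replacing the Frobenius norm in (2) by the spectral norm does not reverse the preference. Binning wins even if it alone is charged the larger norm.

**Theorem 1.** *For every Polya kernel, every data set, and every $D$,*
$$E\|\overline K_{\rm RB}-K\|_F^2\le E\|\overline K_{\rm RF}-K\|_2^2 .$$

*Proof.* Let $\mathbf 1$ be the vector of ones. Because $\widetilde K_{\rm RF}^2=n\widetilde K_{\rm RF}$,
$$E\|\overline K_{\rm RF}-K\|_2^2\ge\frac1nE\big|(\overline K_{\rm RF}-K)\mathbf 1\big|^2=\frac1D\Big(\mathbf 1^TK\mathbf 1-\frac{|K\mathbf 1|^2}{n}\Big).$$
Now use $|K\mathbf 1|^2\le n\|K\|_F^2$ and (2). ∎

### 2.2 Data in a Small Window

Our examples lie in a small cube $[0,\delta]^d$. In each coordinate, a random grid is of one of three types.

- It is *fine* if $w\le\delta$. This has probability $F(\delta)$.
- It is *cut* if $w>\delta$ and a grid point falls in $[0,\delta]$. This point is then unique and uniformly distributed. The probability is $q=\delta\int_{(\delta,\infty)}dF(w)/w$.
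- Otherwise it is *uncut*.

From (1),
$$0\le 1-k(\delta r)-q|r|\le F(\delta)\quad\text{for }|r|\le1,\qquad 1-k(\delta)=q+F(\delta).\tag{5}$$

We identify a vector indexed by distinct data points with a finitely supported measure. Such a measure $v$ is *balanced* if it gives mass zero to every line parallel to a coordinate axis. Its distribution function $V(y)=v(\{x:x\le y\})$, with the order taken coordinatewise, is then a step function of bounded support. A balanced $v$ on $[0,\delta]^d$ has two properties.

- **(P1)** If some coordinate is uncut, then $\widetilde K_{\rm RB}v=0$.
- **(P2)** If all coordinates are cut, with grid vertex $y$, then $v^*\widetilde K_{\rm RB}v=2^d|V(y)|^2$ almost surely.

For (P1), each bin meets the cube in a union of full axis-parallel segments, so it has mass zero. For (P2), the same argument shows that adjacent orthants at $y$ have opposite masses.

## 3 Relative Error in Mean Square

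For a real positive semi-definite matrix $A$, define for each map
$$M(A)=E\operatorname{tr}(A\widetilde KA\widetilde K).$$
For the Fourier map, $M_{\rm RF}(A)=E[\ell(t)^2]$, where $\ell(t)=z(t)^*Az(t)$. When $A=(K+\lambda I)^{-1}$, independence gives
$$E\|\Delta\|_F^2=\frac1D\Big(M(A)-\operatorname{tr}\big[(AK)^2\big]\Big).\tag{6}$$
Thus the ratio in (4) does not depend on $D$. It is also the ratio of the sample sizes at which the two maps reach the same mean squared error.

### 3.1 Upper Bound

We will bound $M_{\rm RB}$ by a fourth moment of a Fourier transform. Since $S(t)$ decays like $t^{-2}$, the situation resembles the Hardy–Littlewood inequality $\|g\|_4^4\le c\sum_a(1+a^2)|\hat g(a)|^4$ for Fourier series [4]. We use the classical Schur test. The following lemma, proved in Appendix A, supplies a test sequence adapted to $S$.

**Lemma 2.** *Let $p_a=\int_{a-1/2}^{a+1/2}S(t)\,dt$ for $a\in\mathbb Z$. There is a positive even sequence $\varphi$ on $\mathbb Z$ such that the numbers*
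$$\mu_a=\frac{p_a\,(\varphi*\varphi*\varphi)(a)}{\kappa\,\varphi(a)^3}$$
*satisfy $\mu_a<1$ for all $a$ and $\sum_a p_a/(1-\mu_a)\le6$.*

**Theorem 3.** *For every Polya kernel, every data set in $\mathbb R^d$, and every real $A\succeq0$,*
$$M_{\rm RB}(A)\le\kappa^d\Big(M_{\rm RF}(A)-\frac16\big[\operatorname{tr}(AK)\big]^2\Big).$$

*Proof.* Condition on the widths, and rescale the coordinates so that all widths equal $1$. The density of $t$ is then $S_d(t)=\prod_jS((t)_j)$.

Let $u(y)\in\{0,1\}^n$ indicate the data points in $y+[0,1)^d$, and put $g(y)=A^{1/2}u(y)$. For the offset $b\in[0,1)^d$,
$$A^{1/2}\widetilde K_{\rm RB}A^{1/2}=\sum_{a\in\mathbb Z^d}g(b+a)\,g(b+a)^T .$$
As a function of $b$, this matrix has $m$th Fourier coefficient
$$\int_{\mathbb R^d} g(y)g(y)^Te^{-2\pi\mathrm i\,m\cdot y}\,dy=\int_{\mathbb R^d}\hat g(t+m)\,\hat g(t)^*\,dt .$$
The vector $\hat u(t)$ is $z(-t)$ times a scalar of squared modulus $S_d(t)$. Since $\ell$ is even, $|\hat g(t)|^2=S_d(t)\ell(t)$.

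For $a\in\mathbb Z^d$, let $I_a=a+[-\frac12,\frac12)^d$ and define
$$P_a=\prod_jp_{(a)_j},\qquad L_a=E[\ell\mid w,\ t\in I_a],\qquad \beta_a=\Big(\int_{I_a}|\hat g|^2\Big)^{1/2}=(P_aL_a)^{1/2}.$$
Parseval's identity and the Cauchy–Schwarz inequality on each $I_a$ give
$$E\big[\operatorname{tr}(A\widetilde K_{\rm RB}A\widetilde K_{\rm RB})\mid w\big]\le\sum_m\Big(\sum_a\beta_{a+m}\beta_a\Big)^2=\sum_{a_1-a_2=a_3-a_4}\beta_{a_1}\beta_{a_2}\beta_{a_3}\beta_{a_4}.\tag{7}$$

Let $\Phi(a)=\prod_j\varphi((a)_j)$. By the inequality of arithmetic and geometric means,
$$\prod_{i=1}^4\beta_{a_i}\le\Big(\prod_{i=1}^4\Phi(a_i)\Big)\cdot\frac14\sum_{i=1}^4\frac{\beta_{a_i}^4}{\Phi(a_i)^4}.$$
Because $\Phi$ is even, the right side of (7) is therefore at most
$$\sum_a\beta_a^4\,\frac{(\Phi*\Phi*\Phi)(a)}{\Phi(a)^3}=\kappa^d\sum_aP_aL_a^2\prod_j\mu_{(a)_j}\le\kappa^d\sum_aP_aL_a^2\,\mu_{(a)_1}.$$
Jensen's inequality gives $\sum_aP_aL_a^2\le E[\ell^2\mid w]$. By Cauchy–Schwarz and Lemma 2,
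$$E[\ell\mid w]^2=\Big(\sum_aP_aL_a\Big)^2\le6\sum_aP_aL_a^2\,(1-\mu_{(a)_1}).$$
Hence (7) is at most $\kappa^d\big(E[\ell^2\mid w]-\frac16E[\ell\mid w]^2\big)$. Average over $w$, apply Jensen's inequality to the last term, and note that $E\ell=\operatorname{tr}(AK)$. ∎

**Corollary 4.** *If $s_\lambda\ge6$, then $E\|\Delta_{\rm RB}\|_F^2\le\kappa^d\,E\|\Delta_{\rm RF}\|_F^2$.*

*Proof.* For $A=(K+\lambda I)^{-1}$, the eigenvalues of $AK$ lie in $[0,1]$. Hence $\operatorname{tr}[(AK)^2]\le s_\lambda\le s_\lambda^2/6$. Combine (6) with Theorem 3. ∎

### 3.2 Special Case

On the line, the inverse of a Laplace kernel matrix has a sign pattern that removes the constant.

**Theorem 5.** *For the Laplace kernel with $d=1$, every data set, and every $\lambda>0$,*
$$E\|\Delta_{\rm RB}\|_F^2\le E\|\Delta_{\rm RF}\|_F^2 .$$

*Proof.* By continuity we may assume $x_1<\dots<x_n$. Put $\theta_i=k(x_{i+1}-x_i)$ and $\theta_0=\theta_n=0$. The Markov property of the exponential covariance gives
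$$y^TK^{-1}y=y_1^2+\sum_{i<n}\frac{(y_{i+1}-\theta_iy_i)^2}{1-\theta_i^2}.$$
So $K^{-1}$ has nonpositive off-diagonal entries, and its row sums are $\frac1{1+\theta_{i-1}}-\frac{\theta_i}{1+\theta_i}\ge0$. It follows that $H=(I+\lambda K^{-1})^{-1}$ is entrywise nonnegative.

Then $A=(K+\lambda I)^{-1}=(I-H)/\lambda$ has nonpositive off-diagonal entries, and $A\mathbf 1=HK^{-1}\mathbf 1\ge0$. Hence $A$ is a nonnegative combination of matrices $uu^T$, where $u$ is a unit vector $e_i$ or a dipole $e_i-e_j$. After expanding $M(A)$, it suffices to show that for any two such vectors,
$$E\big(u^T\widetilde K_{\rm RB}u'\big)^2\le E\,|u^Tz|^2|u'^Tz|^2 .$$

For two unit vectors, the left side is at most $1$ and the right side equals $1$. A dipole of length $r$ is annihilated by $\widetilde K_{\rm RB}$ with probability $k(r)$. For such a dipole and a unit vector, the left side is thus at most $1-k(r)$, and the right side equals $2(1-k(r))$. For dipoles of lengths $r\le r'$, the left side is at most $4(1-k(r))$. The right side equals
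$$4\Big[1-k(r)-k(r')+\tfrac12k(r'+r)+\tfrac12k(r'-r)\Big],$$
which is at least $4(1-k(r))$ by the convexity of $k$. ∎

### 3.3 Extremal Data Sets

To attain $\kappa^d$, we first find a vector $v$ for which $A=vv^T$ is nearly extremal. We then build data for which $K^{-1}$ is dominated by a multiple of $vv^T$.

For a real balanced measure $v$ with masses $v_i$ at points $\xi_i\in\mathbb R^d$, define
$$J(v)=\sum_{i_1,\dots,i_4}v_{i_1}v_{i_2}v_{i_3}v_{i_4}\prod_{j=1}^d\Big(-\big|(\xi_{i_1}-\xi_{i_2}+\xi_{i_3}-\xi_{i_4})_j\big|\Big),\qquad\rho(v)=\frac{4^d\int V^4}{J(v)}.$$
We use $\rho(v)$ only when $J(v)>0$. It is unchanged by translating or dilating the points and by scaling the masses. It is multiplicative under tensor products.

We also need the constants
$$c_\sigma=\frac{\Gamma(1-\sigma)\sin(\pi\sigma/2)}{\pi},\qquad0<\sigma<1 .$$
The identity $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$ gives
$$c_{3/4}/c_{1/4}^3=2\pi^2\kappa.\tag{8}$$

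**Lemma 6.** *For every $\epsilon>0$ there is a balanced measure $v$ on $\mathbb R$ with integer masses and $\rho(v)>\kappa-\epsilon$.*

*Proof.* Let $R(r)=\int V(y+r)V(y)\,dy$, and let $\nu$ be the convolution of $v$ with its reflection. Then $\nu$ is symmetric, has total mass zero, and has distribution function $-R'$. Therefore
$$J(v)=-\iint|r-r'|\,d\nu(r)\,d\nu(r')=2\int R'^2,\qquad\rho=\frac{2\int V^4}{\int R'^2}.\tag{9}$$

It suffices to make the last quotient exceed $\kappa-\epsilon$ for a real Schwartz function $V$. Indeed, a smooth cutoff reduces to compact support. Next, replace $V$ by a step function of mesh $h$ and uniformly bounded support, with rational values within $h^2$ of those of $V$ at the mesh points. As $h\to0$, the step functions converge uniformly. Their jump measures converge weakly and have bounded total variation. Hence $R'$ converges pointwise and boundedly, and the quotient converges. Finally, clear denominators.

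If $\hat V=f$ is real and even, the quotient in (9) equals
$$\frac{\int f\cdot(f*f*f)}{2\pi^2\int t^2f^4}.$$
The Riesz kernels $c_\sigma|t|^{\sigma-1}$ compose under convolution by adding their indices, as long as the sum is below $1$ [8, Chapter V, §1]. By (8), the triple convolution of $|t|^{-3/4}$ is thus $2\pi^2\kappa|t|^{-1/4}$. By monotone convergence, there is a $T$ such that the triple convolution of $|t|^{-3/4}\mathbf 1_{\{1/T\le|t|\le T\}}$ exceeds $2\pi^2(\kappa-\epsilon/2)$ at $t=1$.

Choose a smooth even $f$ with $0\le f\le|t|^{-3/4}$, supported in $\frac12\le|t|\le2\Omega$ and equal to $|t|^{-3/4}$ on $1\le|t|\le\Omega$. By homogeneity, $(f*f*f)(t)\ge2\pi^2(\kappa-\epsilon/2)|t|^{-1/4}$ for $T\le|t|\le\Omega/T$. The quotient is therefore at least
$$(\kappa-\epsilon/2)\,\frac{\log(\Omega/T^2)}{\log(4\Omega)}.$$
Let $\Omega\to\infty$. ∎

Call a nonzero balanced measure a *circuit* if every balanced measure on its support is a multiple of it. On the line, the only circuits are dipoles. In the plane, circuits are alternating sums along closed paths of horizontal and vertical steps. Such paths are familiar from approximation by functions $g_1(x)+g_2(y)$; see [3].

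**Lemma 7.** *Let $d\ge2$ and $\epsilon>0$. There is a circuit $v$ in $\mathbb R^d$ with at least eight support points and $\rho(v)>\kappa^d-\epsilon$.*

*Proof.* Write $[x]$ for the unit mass at $x$. For $p,r\in\mathbb R^d$ with all $(r)_j\ne0$, the *box*
$$B(p,r)=\bigotimes_{j=1}^d\big([(p+r)_j]-[(p)_j]\big)$$
is a circuit with masses $\pm1$.

We first show how to attach a box to a circuit $u$ with masses $\pm1$. Take $p$ in the support of $u$. Take $r$ such that, for each $j$, no support point of $u$ has $j$th coordinate $(p+r)_j$. Let $B=\pm B(p,r)$, with the sign chosen so that $B(p)=-u(p)$. We claim that $u+B$ is a circuit.

The two supports meet only at $p$, and every axis-parallel line that meets both passes through $p$. Let $y$ be balanced on the support of $u+B$. Split it as $y_1+y_2$, carried by $\operatorname{supp}u\setminus\{p\}$ and $\operatorname{supp}B\setminus\{p\}$ respectively. Let $\tau$ be the total mass of $y_1$, so that $y_2$ has total mass $-\tau$. The measure $y_1$ gives mass zero to every axis-parallel line that avoids $p$. Hence it gives mass $\tau$ to each such line through $p$. Therefore $y_1-\tau[p]$ is balanced and equals $\alpha u$ for some $\alpha$. Likewise $y_2+\tau[p]=\alpha'B$. Comparing masses at $p$ gives $\alpha=\alpha'$, which proves the claim.

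The circuit $u+B$ again has masses $\pm1$, and it has $2^d-2\ge2$ more points than $u$. Since the total mass is zero, there are circuits with arbitrarily many points of each sign.

By Lemma 6, choose $v_1$ on $\mathbb R$ with integer masses and $\rho(v_1)^d>\kappa^d-\epsilon$. It is a finite sum of terms $\pm([r]-[0])$. Hence
$$v_1^{\otimes d}=\sum_{l=1}^m\pm B(0,r_l).$$
Take a circuit $u$ with masses $\pm1$ and at least $\max\{m,4\}$ points of each sign, and dilate it by a small factor $\eta$. For $l=1,\dots,m$, attach the box $\pm B(p_l,r_l')$, with the sign from the display. Here $p_l$ is an unused point of the dilated $u$ whose mass cancels that of the box, and $r_l'$ is an admissible vector within $\eta$ of $r_l$.

The result is a circuit. As $\eta\to0$, the atoms of $u$ move to the origin, where they cancel, and the boxes converge to those of $v_1^{\otimes d}$. For balanced measures with a fixed list of masses, $J$ and $\int V^4$ are continuous in the positions of the atoms. So $\rho$ tends to $\rho(v_1)^d$. ∎

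The lower bound requires the condition
$$F(\delta)=o\big(1-k(\delta)\big)\quad\text{as }\delta\to0.\tag{10}$$
It holds when $C:=\int dF(w)/w$ is finite, because then $F(\delta)=o(\delta)$ and $q/\delta\to C$. It also holds when $C=\infty$ and $F$ has a bounded density near $0$, because then $F(\delta)=O(\delta)$ and $q/\delta\to\infty$. These cases include the Laplace kernel and every kernel for which [2] gives a closed form.

**Theorem 8.** *For every Polya kernel satisfying (10) and every $d\ge2$, equality (4) holds.*

*Proof.* Corollary 4 gives the upper bound. For the lower bound, let $v$ be the circuit of Lemma 7, normalized so that its support $\xi_1,\dots,\xi_n$ lies in $(0,\frac12)^d$. Take the data $x_i=\delta\xi_i$ and let $\delta\to0$. Constants may depend on $v$. By (5) and (10), $F(\delta)=o(q)$.

*The direction $v$.* Properties (P1) and (P2) give
$$|Kv|=O(q^d),\qquad v^TKv\asymp q^d,\qquad E\big(v^T\widetilde K_{\rm RB}v\big)^2\ge q^d\,4^d\int V^4.\tag{11}$$
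For the Fourier map,
$$E|v^Tz|^4=\sum_{i_1,\dots,i_4}v_{i_1}v_{i_2}v_{i_3}v_{i_4}\prod_jk\big(\delta(\xi_{i_1}-\xi_{i_2}+\xi_{i_3}-\xi_{i_4})_j\big).$$
A balanced measure annihilates every function that is independent of one coordinate. We may therefore replace each factor $k$ by $k-1$. Then (5) yields
$$E|v^Tz|^4=q^d\big(J(v)+o(1)\big).\tag{12}$$

*The other directions.* Consider the event that coordinate $j$ is uncut and all others are cut. Its probability is at least $q^{d-1}/2$ for small $\delta$. The conditional mean $W_j$ of $\widetilde K_{\rm RB}$ on this event does not depend on $\delta$. Moreover, $u^TW_ju=0$ exactly when the projection of $u$ along coordinate $j$ has a vanishing distribution function. This means that $u$ gives mass zero to all lines in direction $j$. Since $v$ is a circuit, $\sum_jW_j$ has null space $\mathbb Rv$. The $d$ events are disjoint, so for some $c>0$,
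$$(u+\alpha v)^TK(u+\alpha v)\ge c\,q^{d-1}|u|^2\qquad\text{for all }u\perp v,\ \alpha\in\mathbb R.\tag{13}$$
Together with (11), this shows that $K$ is invertible.

Extend $v$ to a $K$-orthogonal basis and write
$$K^{-1}=\frac{vv^T}{v^TKv}+A',\qquad A'\succeq0,\qquad\operatorname{tr}(A'K)=n-1.$$
Here $\|A'\|_2$ is the maximum of $|y|^2/y^TKy$ over nonzero $y$ with $y^TKv=0$. Write such a vector as $y=u+\alpha v$ with $u\perp v$. By (11), $\alpha=-u^TKv/v^TKv=O(|u|)$. Then (13) gives $\|A'\|_2=O(q^{1-d})$, and hence
$$E(z^*A'z)^2\le n\|A'\|_2\,E[z^*A'z]=O(q^{1-d}).$$

*The ratio.* By (11) and (12), the second moment of $|v^Tz|^2/v^TKv$ has the larger order $q^{-d}$. The triangle inequality in $L^2$ gives
$$M_{\rm RF}(K^{-1})=(1+o(1))\,\frac{q^dJ(v)}{(v^TKv)^2}\to\infty.$$
The function $M$ is increasing on positive semi-definite matrices, so (11) gives
$$M_{\rm RB}(K^{-1})\ge\frac{q^d\,4^d\int V^4}{(v^TKv)^2}.$$
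At $\lambda=0$, the term subtracted in (6) is the constant $n$. The ratio of the two errors therefore has lower limit at least $\rho(v)>\kappa^d-\epsilon$.

Fix a $\delta$ at which the ratio exceeds $\kappa^d-\epsilon$. By continuity it still does so for small $\lambda>0$, and $s_\lambda\to n\ge8$ as $\lambda\to0$. ∎

## 4 Spectral Approximation

A mean squared error may be dominated by frequencies so rare that a sample never contains them. Corollary 4 therefore leaves room for a larger gap in probability.

For targets $y$ and $\lambda=1$, the minimum of the ridge objective $\sum_i|f(x_i)-y_i|^2+\|f\|^2$ is
$$\mathcal L(K)=y^T(K+I)^{-1}y.$$
If the targets are the values of a function of unit norm in the reproducing kernel Hilbert space, then $\mathcal L(K)\le1$.

**Theorem 9.** *Let $k$ be a Polya kernel with $C<\infty$, and let $d=2$ and $\lambda=1$. There is a sequence of data sets of sizes $n\to\infty$, with targets given by functions of unit norm, for which the following limits hold in probability.*

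1. *For some sample sizes $D\le n^{2/3}\log^{10}n$, the Fourier map satisfies $\|\Delta_{\rm RF}\|_2\to0$. In particular, $\mathcal L(\overline K_{\rm RF})\le1+o(1)$.*
2. *For any sample sizes $D'\le n^{5/6}/\log^3n$, the smallest eigenvalue of $I+\Delta_{\rm RB}$ tends to $0$, and $\mathcal L(\overline K_{\rm RB})\to\infty$.*

The proof occupies the next three subsections. The data are the corners of one large square and of many small squares that nearly fill it. A grid detects the large square only by placing a vertex inside it. That vertex typically lies in a small square, whose corners then cancel the contribution of the large one. A typical frequency that detects the large square hardly detects the small ones.

### 4.1 Construction

Let $m\to\infty$ through the integers, and put
$$N=m^2,\quad L=\lceil\log N\rceil,\quad\delta=N^{-2},\quad h=\Big(1-\frac1L\Big)\frac\delta m,\quad\eta=\frac{\delta}{2LN}.$$
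Let $Q_0=[0,\delta]^2$. Let $Q_1,\dots,Q_N$ be the squares of side $h$ with lower left corners
$$\Big(\frac{i\delta}m+(j+1)\eta,\ \ \frac{j\delta}m+(i+1)\eta\Big),\qquad0\le i,j<m.$$
The small squares are disjoint, lie inside $Q_0$, and leave at most a fraction $2/L$ of it uncovered. The $2N+2$ abscissas of the vertical sides of all the squares are at least $\eta$ apart. The same holds for the ordinates.

The data consist of $n_0=LN^4$ copies of each corner of $Q_0$ and $n_1=\lceil N^5L^{-10}\rceil$ copies of each corner of each small square. Thus $n\asymp N^6L^{-10}$. We prove part 1 with $D=L^3N^4$ and part 2 for $D'\le N^5L^{-11}$. For large $m$ these cover the stated ranges.

It suffices to work with the $4N+4$ distinct points. Given a vector in $\mathbb C^n$, let $u$ list its sums over the copies of each point. The kernel quadratic forms depend only on $u$. The least squared norm compatible with $u$ is $u^*\Lambda u$, where $\Lambda$ is diagonal with entries $1/n_0$ and $1/n_1$. We may therefore index all matrices by the distinct points and replace $I$ by $\Lambda$.

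Let $v_j$ have mass $1$ at the lower left and upper right corners of $Q_j$, and mass $-1$ at the other two. It is balanced, and its distribution function is the indicator of $Q_j$ almost everywhere. Since $q/\delta\to C$,
$$v_0^TKv_0=4(1-k(\delta))^2\asymp\delta^2.$$
The targets are $y=Kv_0/(v_0^TKv_0)^{1/2}$. They are the values of a function of unit norm.

We will use one more estimate. If $v$ is balanced, then $|\hat v(t)|=4\pi^2|(t)_1(t)_2|\,|\hat V(t)|$. Also $wS(wt)\le1/(\pi^2wt^2)$. By Plancherel's theorem, either map satisfies
$$E\big[v^*\widetilde Kv\mid w\big]\le\frac{16}{w_1w_2}\int|V|^2.\tag{14}$$

### 4.2 Random Fourier Map

Fix $u$ with $u^*(K+\Lambda)u=1$. All bounds below are uniform in $u$.

Let $s=\sum_iu_i$, and let $U(b)$ be the sum of the $u_i$ with $(x_i)_1>b$. Grids that are uncut in both coordinates show that $u^*Ku\ge|s|^2/2$. Grids that are cut in the first coordinate and uncut in the second show that $u^*Ku\ge\frac q{2\delta}\int_0^\delta|U|^2$. Hence every Lipschitz function $g$ on $[0,\delta]$ satisfies
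$$\Big|\sum_i\bar u_i\,g((x_i)_1)\Big|^2=\Big|g(0)\bar s+\int_0^\delta g'\,\overline U\Big|^2=O\Big(|g(0)|^2+\int_0^\delta|g'|^2\Big).\tag{15}$$
The same holds in the second coordinate.

On three corners of a square, all but the upper right one, $z(t)$ can be matched by a function $g_1((x)_1)+g_2((x)_2)$ with $|g_1|,|g_2|\le2$. The residual at the upper right corner of $Q_j$ is $v_j^Tz(t)$. Distinct squares share no coordinate, so one pair $g_1,g_2$ serves all squares. Interpolating linearly gives
$$\int|g_1'|^2+\int|g_2'|^2=O(N/\eta)=O(LN^4).$$

Let $\gamma_j$ be the entry of $u$ at the upper right corner of $Q_j$. Then $|\gamma_0|^2\le n_0$ and $\sum_{j\ge1}|\gamma_j|^2\le n_1$. By (15),
$$u^*z(t)=\alpha(t)+\beta(t),\qquad|\alpha(t)|^2=O(LN^4),\qquad\beta(t)=\sum_{j=1}^N\bar\gamma_j\,v_j^Tz(t).$$
For $j\ge1$, the modulus of $v_j^Tz(t)$ equals $\zeta(t)=4|\sin(\pi h(t)_1)\sin(\pi h(t)_2)|$. Cauchy–Schwarz and (14), with $h^2\le N^{-5}$, give
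$$|\beta(t)|^2\le Nn_1\zeta(t)^2,\qquad E|\beta|^2\le16C^2h^2n_1=O(L^{-10}).$$

Let $G=\{t:Nn_1\zeta(t)^2\le LN^4\}$. The coordinates of $t$ are independent, and their density at $r$ is at most $C/(\pi^2r^2)$. Hence $E\zeta=O(h^2\log^2(1/h))=O(N^{-5}L^2)$. Markov's inequality gives
$$\Pr(t\notin G)=O(N^{-4}L^{-7/2}).$$
With probability tending to one, all $D=L^3N^4$ frequencies therefore lie in $G$. Moreover,
$$|u^*z(t)|^2=O(LN^4)\ \text{ on }G,\qquad E\big[|u^*z(t)|^2\,\mathbf 1_{t\notin G}\big]=O(L^{-5/2}).\tag{16}$$

Put $X=(K+\Lambda)^{-1/2}zz^*(K+\Lambda)^{-1/2}\,\mathbf 1_{t\in G}$. Then $EX\preceq I$, and (16) gives $0\preceq X\preceq\Theta I$ with $\Theta=O(LN^4)$. For Hermitian matrices of order $r$ with these two properties, the matrix Bernstein inequality [10, Theorem 1.4] implies that the average $\overline X$ of $D$ independent copies obeys
$$\Pr\big(\|\overline X-EX\|_2\ge\tau\big)\le2r\exp\big(-D\tau^2/(3\Theta)\big),\qquad0<\tau\le1.$$
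Here $r=4N+4$ and $D/\Theta$ is at least a constant times $L^2$, so the bound tends to zero for each fixed $\tau$. By (16), the truncation to $G$ changes the mean by $O(L^{-5/2})$ in spectral norm. This proves part 1.

### 4.3 Random Binning Map

Sort the $D'$ grids into three classes. A grid is *fine* if it is fine in some coordinate, *simple* if it is cut in both, and *idle* otherwise. A grid is simple with probability $q^2=O(\delta^2)$. It then has one vertex in $Q_0$, which is uniformly distributed.

Let $\mathcal J$ be the set of $j\ge1$ such that $Q_j$ contains the vertex of a simple grid. Then $E|\mathcal J|\le D'q^2=O(NL^{-11})$. Put
$$u=v_0-\sum_{j\in\mathcal J}v_j .$$
This measure is balanced. Its distribution function is the indicator of $Q_0\setminus\bigcup_{j\in\mathcal J}Q_j$. We bound the four contributions to $E[u^T(\overline K_{\rm RB}+\Lambda)u]$.

1. Idle grids contribute nothing, by (P1).
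2. By (P2), a simple grid gives $u^T\widetilde K_{\rm RB}u=0$ if its vertex lies in a small square, and $4$ otherwise. The expected contribution is at most $8q^2/L$.
3. Given the classes of all grids, the fine ones are independent of $u$. By (14), their expected contribution is at most $32\,C\delta^2\int_{(0,\delta]}dF(w)/w=o(\delta^2)$.
4. Finally, $E[u^T\Lambda u]=4/n_0+4E|\mathcal J|/n_1=O(\delta^2/L)$.

Hence $u^T(\overline K_{\rm RB}+\Lambda)u=o(\delta^2)$ in probability.

On the other hand, (14) gives
$$(v_0-u)^TK(v_0-u)\le16C^2h^2|\mathcal J|=o(\delta^2)$$
in probability. So both $u^TKu$ and $u^TKv_0$ equal $(1+o(1))\,v_0^TKv_0\asymp\delta^2$. It follows that
$$\frac{u^T(\overline K_{\rm RB}+\Lambda)u}{u^T(K+\Lambda)u}\to0,\qquad\mathcal L(\overline K_{\rm RB})\ge\frac{(u^Ty)^2}{u^T(\overline K_{\rm RB}+\Lambda)u}\to\infty,$$
where the last inequality is Cauchy–Schwarz. This proves part 2 and completes the proof of Theorem 9. ∎

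## 5 Discussions

Corollary 4 has no counterpart in the opposite direction. When $n\ge2$ points move far apart, the mean squared relative error of binning tends to zero. That of Fourier tends to $n(n-1)/(D(1+\lambda)^2)$. In mean square and fixed dimension, binning can thus win by an arbitrary factor and lose only by a bounded one.

We have used the complex Fourier map. For the real map $\sqrt2\cos(2\pi t\cdot x+b)$, also treated in [2], averaging over the phase gives $M=E[\ell^2]+\frac12E|z^TAz|^2$. This lies between $M_{\rm RF}$ and $\frac32M_{\rm RF}$. Theorem 3, Corollary 4, and Theorem 5 therefore hold unchanged, and the supremum in (4) lies between $\frac23\kappa^d$ and $\kappa^d$. Part 1 of Theorem 9 also holds for the sine–cosine map, whose matrix is the real part of $\overline K_{\rm RF}$.

The data sets of Theorems 8 and 9 are constructed, and their diameters are small compared with the spread of the kernel. They do not contradict the good performance of binning reported in [2, 11]. They show that no general theorem can deduce that performance from the smaller Frobenius error.

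Three questions remain open. We do not know whether Theorem 5 holds for every Polya kernel on the line, or whether the condition $s_\lambda\ge6$ can be dropped from Corollary 4. In Theorem 9, binning needs about the $5/4$ power of the Fourier sample size, and we do not know the largest possible exponent.

## 6 Summary of Contributions and Conclusion

We have compared the two feature maps of a Polya kernel on a common data set, in the error that governs ridge regression.

First, we bound the loss of binning. Its advantage in absolute error is stronger than (2) shows (Theorem 1). In mean squared relative error it loses by at most $\kappa^d$, for any Polya kernel, once the effective dimension is at least six (Theorem 3 and Corollary 4).

Second, we show that this constant is exact in every dimension $d\ge2$, for each kernel satisfying (10) (Theorem 8). For the Laplace kernel, binning never loses on the line (Theorem 5), but it can lose by a factor above $263$ in the plane.

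Third, we show that for spectral approximation with high probability the loss can be polynomial in $n$ (Theorem 9). At equal sample size, binning can have the smaller mean squared error in every entry of the kernel matrix and still have an arbitrarily larger ridge objective.

## Appendix A: Proof of Lemma 2

For $0<\sigma<1$, the Fourier coefficients of $|2\sin\pi x|^{-\sigma}$ on $[0,1]$ are the autocovariances of fractionally differenced noise [5]:
$$\psi_\sigma(a)=c_\sigma\,\frac{\Gamma(|a|+\sigma/2)}{\Gamma(|a|+1-\sigma/2)}.$$
Equivalently,
$$\psi_\sigma(0)=\frac{\Gamma(1-\sigma)}{\Gamma(1-\sigma/2)^2},\qquad\frac{\psi_\sigma(a+1)}{\psi_\sigma(a)}=\frac{2a+\sigma}{2a+2-\sigma}\quad(a\ge0).\tag{17}$$
The first values, rounded to five decimals, are as follows.

| $\sigma$ | $\psi_\sigma(0)$ | $\psi_\sigma(1)$ | $\psi_\sigma(2)$ |
|---|---|---|---|
| $1/4$ | 1.03207 | 0.14744 | 0.08846 |
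| $1/2$ | 1.18034 | 0.39345 | 0.28103 |
| $3/4$ | 1.76185 | 1.05711 | 0.89448 |

Let $\varphi$ be the sequence of Fourier coefficients of $g(x)=|2\sin\pi x|^{-1/4}-\frac23$. It is even and positive. The Fejér means of $g$ converge in $L^3$. By monotone convergence, $\chi=\varphi*\varphi*\varphi$ is therefore the sequence of Fourier coefficients of $g^3$:
$$\chi(a)=\psi_{3/4}(a)-2\psi_{1/2}(a)+\tfrac43\psi_{1/4}(a)-\tfrac8{27}\mathbf 1_{a=0}.$$

By symmetry we consider $a\ge0$. We have $(1+x)/(1-x)^2\le1+5x$ on $[0,\frac14]$, and $\int_{-1/2}^{1/2}2u^2\sin^2(\pi u)\,du=\frac1{12}+\frac1{2\pi^2}<0.134$. Hence, for $a\ge1$,
$$p_a=\int_{-1/2}^{1/2}\frac{\sin^2(\pi u)}{\pi^2}\,\frac{a^2+u^2}{(a^2-u^2)^2}\,du\le\frac{1+0.67/a^2}{2\pi^2a^2}.\tag{18}$$

*The cases $a=0,1$.* The table, the bound $p_0\le1$, and (18) give
$$\mu_0\le\frac{0.482}{16.24\times0.365^3}<0.77,\qquad\mu_1\le\frac{0.0847\times0.467}{16.24\times0.1474^3}<0.77 .$$

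*The case $a\ge2$.* By (8),
$$\mu_a=\big(2\pi^2a^2p_a\big)\cdot\frac{\Gamma(a+\frac38)\,\Gamma(a+\frac78)^3}{a^2\,\Gamma(a+\frac58)\,\Gamma(a+\frac18)^3}\cdot\frac{\chi(a)}{\psi_{3/4}(a)}.$$
The first factor is at most $e^{0.335/a}$ by (18).

Log-convexity gives $\Gamma(x+\frac34)\le x^{3/4}\Gamma(x)$. Apply this at $x=a+\frac18$ and at $x=a-\frac38$. The second factor is then at most
$$\Big(1+\frac1{8a}\Big)^{9/4}\Big(1-\frac3{8a}\Big)^{-1/4}\le\exp\Big(\frac9{32a}+\frac3{32a-12}\Big)\le e^{0.4/a}.$$

The third factor equals $1-2X_a(1-\frac23Y_a)$, where $X_a=\psi_{1/2}(a)/\psi_{3/4}(a)$ and $Y_a=\psi_{1/4}(a)/\psi_{1/2}(a)$. By (17), $Y_a$ decreases, so $Y_a\le Y_2<0.315$. Also
$$\frac{X_{a+1}}{X_a}=\Big(1-\frac1{8a+3}\Big)\Big(1-\frac1{8a+6}\Big)\ge1-\frac1{2a+2}\ge\sqrt{\frac a{a+1}}.$$
Thus $\sqrt a\,X_a\ge\sqrt2\,X_2>0.444$, and the third factor is at most $e^{-0.7/\sqrt a}$.

Since $0.735/a\le0.52/\sqrt a$ for $a\ge2$, we obtain $\mu_a\le e^{-0.18/\sqrt a}<1$. In particular, $1/(1-\mu_a)\le1+5.6\sqrt a$.

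Finally, $\sum_ap_a=1$, and (18) gives $p_a\le0.06/a^2$ for $a\ge2$. Because $\sum_{a\ge2}a^{-3/2}\le2$,
$$\sum_{a\in\mathbb Z}\frac{p_a}{1-\mu_a}\le\frac1{0.23}+2\times0.06\times5.6\times2<6 .\qquad∎$$

## References

[1] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In *ICML*, 2017. arXiv:1804.09893.

[2] J. Chen, D. Cheng, and Y. Liu. On Bochner's and Polya's characterizations of positive-definite kernels and the respective random feature maps. arXiv:1610.08861, 2016.

[3] S. P. Diliberto and E. G. Straus. On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific J. Math.*, 1:195–210, 1951.

[4] G. H. Hardy and J. E. Littlewood. Some new properties of Fourier constants. *Math. Ann.*, 97:159–209, 1927.

[5] J. R. M. Hosking. Fractional differencing. *Biometrika*, 68:165–176, 1981.

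[6] M. Kapralov, N. Nouri, I. Razenshteyn, A. Velingker, and A. Zandieh. Scaling up kernel ridge regression via locality sensitive hashing. In *AISTATS*, 2020. arXiv:2003.09756.

[7] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[8] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[9] D. J. Sutherland and J. Schneider. On the error of random Fourier features. In *UAI*, 2015. arXiv:1506.02785.

[10] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[11] L. Wu, I. E. H. Yen, J. Chen, and R. Yan. Revisiting random binning features: Fast convergence and strong parallelizability. In *KDD*, 2016. arXiv:1809.05247.

[12] J. Zhang, A. May, T. Dao, and C. Ré. Low-precision random Fourier features for memory-constrained kernel approximation. In *AISTATS*, 2019. arXiv:1811.00155.
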